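# Tensor Train Cores of a Kruskal Tensor: A Proof by Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factor matrices of a Canonical Polyadic Decomposition (CPD) can be recovered from the order-3 cores of a Tensor Train (TT) of the same tensor. We give a short proof of this conversion theorem, due to Phan et al. The proof cancels the outer factors in two matrix identities and yields all coupling matrices in closed form. It needs no induction and no uniqueness theorem for either format. The hypothesis "TT-rank $(R,\ldots,R)$" is taken in its standard sense, as a condition on the ranks of the unfoldings. If it is read only as a condition on the core sizes, the statement is false in general, and we determine the tensors for which it remains true. We also treat ranks which exceed the tensor dimensions.

## I. Introduction

The CPD describes a multi-way array by a few rank-one terms, but becomes expensive to compute as the order grows. A TT representation, on the other hand, requires only matrix factorizations [2]. Phan, Cichocki, Oseledets, Ahmadi Asl, Calvi and Mandic [1, Lemma 3] connected the two formats: each interior TT core has an order-3 decomposition which contains one factor matrix of the original tensor. We call their result the *conversion theorem*. Conversion of this kind remains in use in CPD software [4], [5].

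We know of three earlier routes to the theorem. The proof in [1] reshapes the tensor to order 3, compares decompositions of the reshaped tensors one bond at a time, and then reassembles the train, invoking uniqueness of a CPD at each comparison. Zniyed, Boyer, de Almeida and Favier [3] obtain the structure by following changes of basis through the steps of the TT-SVD algorithm. The briefest route combines the diagonal train of a Kruskal tensor [2] with the theorem that minimal trains are unique up to invertible matrices between the cores [6]. That theorem, however, contains the whole difficulty, and is usually proved by constructing these matrices core after core.

The present proof writes the coupling matrices down at the outset and verifies each core independently of the others. Its one device, cancelling the two factors of a rank factorization, is classical. It underlies the realization method of Ho and Kalman [7] and the spectral learning of weighted automata [8, Lemma 4.1], whose relation to tensor trains is developed in [9]. We claim no novelty for the device, and use none of these results in the proof.

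The paper provides the following:

- A direct proof of the conversion theorem, with explicit coupling matrices and without the assumption that the CPD is unique (Lemma 1).
- Its extension to minimal trains of tensors whose rank exceeds their dimensions (Lemma 2).
- An exact criterion for when the core sizes alone imply the conclusion (Lemma 3).

Lemma 1 alone proves the theorem. The later statements concern its scope and use.

## II. Preliminaries

Tensors are real or complex, nonzero, of order $N\ge3$ and of size $I_1\times\cdots\times I_N$. The symbols $T$ and $\dagger$ denote the transpose, without conjugation, and the Moore–Penrose inverse. We use only that $\mathbf M^\dagger\mathbf M=\mathbf I$ if $\mathbf M$ has full column rank, and $\mathbf M\mathbf M^\dagger=\mathbf I$ if it has full row rank. The vector of $R$ ones is $\mathbf 1$.

**Definition 1 (Kruskal tensor).** Let $\mathbf A^{(n)}$ be of size $I_n\times R$, with columns $\mathbf a^{(n)}_r$, and put $\mathbf D_n(i)=\operatorname{diag}(\mathbf A^{(n)}(i,:))$. The K-tensor $\mathcal Y=[\![\mathbf A^{(1)},\ldots,\mathbf A^{(N)}]\!]=\sum_r\mathbf a_r^{(1)}\circ\cdots\circ\mathbf a_r^{(N)}$ has entries

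$$
y_{i_1\ldots i_N}=\mathbf 1^T\mathbf D_1(i_1)\cdots\mathbf D_N(i_N)\,\mathbf 1. \tag{1}
$$

In particular, $[\![\mathbf Q,\mathbf A^{(n)},\mathbf S]\!]$ is the order-3 tensor with lateral slices $\mathbf Q\,\mathbf D_n(i)\,\mathbf S^T$. The rank of $\mathcal Y$ is the least possible number of terms.

**Definition 2 (Tensor train).** Let $\mathcal G_n$ be of size $R_{n-1}\times I_n\times R_n$, where $R_0=R_N=1$, and put $\mathbf G_n(i)=\mathcal G_n(:,i,:)$. The TT-tensor $\mathcal Y=\mathcal G_1\bullet\cdots\bullet\mathcal G_N$ has entries

$$
y_{i_1\ldots i_N}=\mathbf G_1(i_1)\cdots\mathbf G_N(i_N). \tag{2}
$$

The end cores are also written as matrices: $\mathbf G_1$ has rows $\mathbf G_1(i)$, and $\mathbf G_N$ has columns $\mathbf G_N(i)$.

**Definition 3 (TT-rank).** For $1\le n<N$, the unfolding $\mathbf Y_{\langle n\rangle}$ has rows indexed by $(i_1,\ldots,i_n)$ and columns by $(i_{n+1},\ldots,i_N)$. The ranks of these matrices form the TT-rank of $\mathcal Y$. A train is *minimal* if $R_n=\operatorname{rank}\mathbf Y_{\langle n\rangle}$ for all such $n$. The exact TT-SVD returns a minimal train [2].

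**Definition 4 (Partial products).** For $1\le n\le N$, and with the indices running over all their values,

- $\mathbf G_{<n}$ has rows $\mathbf G_1(i_1)\cdots\mathbf G_{n-1}(i_{n-1})$,
- $\mathbf A_{<n}$ has rows $\mathbf 1^T\mathbf D_1(i_1)\cdots\mathbf D_{n-1}(i_{n-1})$,
- $\mathbf G_{>n}$ has columns $\mathbf G_{n+1}(i_{n+1})\cdots\mathbf G_N(i_N)$,
- $\mathbf A_{>n}^T$ has columns $\mathbf D_{n+1}(i_{n+1})\cdots\mathbf D_N(i_N)\,\mathbf 1$.

Empty products give $\mathbf G_{<1}=\mathbf G_{>N}=1$ and $\mathbf A_{<1}=\mathbf A_{>N}=\mathbf 1^T$.

## III. Conversion of a TT-tensor to a K-tensor

Throughout this section,

$$
\mathcal Y=[\![\mathbf A^{(1)},\ldots,\mathbf A^{(N)}]\!]=\mathcal G_1\bullet\cdots\bullet\mathcal G_N. \tag{3}
$$

The conversion theorem assumes that $\mathcal Y$ has rank $R$, that its CPD is unique, and that the train has rank $(R,\ldots,R)$. It asserts that there are $R\times R$ matrices $\mathbf Q_n,\mathbf S_n$ with $\mathcal G_n=[\![\mathbf Q_n,\mathbf A^{(n)},\mathbf S_n]\!]$ for $2\le n\le N-1$, and

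$$
\begin{aligned}
\mathbf A^{(1)}&=\mathbf G_1\mathbf Q_2\operatorname{diag}(\boldsymbol\gamma_1),\\
\mathbf A^{(N)}&=\mathbf G_N^T\mathbf S_{N-1}\operatorname{diag}(\boldsymbol\gamma_N),\\
\mathbf S_n^T\mathbf Q_{n+1}&=\operatorname{diag}(\boldsymbol\gamma_n),\qquad 2\le n\le N-2,
\end{aligned} \tag{4}
$$

where the entrywise product of the vectors $\boldsymbol\gamma_n$ is $\mathbf 1$. (The transpose on $\mathbf S_n$ is omitted in the statement in [1], but appears in its proof and algorithm.)

### A. Proof of the conversion theorem

**Lemma 1 (Kruskal form of the cores).** *Let the train in (3) be minimal, and define*

$$
\mathbf Q_n=\mathbf G_{<n}^\dagger\mathbf A_{<n},\qquad
\mathbf S_n^T=\mathbf A_{>n}^T\mathbf G_{>n}^\dagger .
$$

*Then*

$$
\mathbf Q_{n+1}\mathbf S_n^T=\mathbf I_{R_n},\qquad 1\le n<N, \tag{5}
$$

$$
\mathcal G_n=[\![\mathbf Q_n,\mathbf A^{(n)},\mathbf S_n]\!],\qquad 1\le n\le N. \tag{6}
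$$

*If the TT-rank is $(R,\ldots,R)$, then (4) holds with every $\boldsymbol\gamma_n=\mathbf 1$.*

*Proof.* Split the products (1) and (2), first after the $n$th factor and then on both sides of it:

$$
\mathbf G_{<n+1}\,\mathbf G_{>n}=\mathbf A_{<n+1}\,\mathbf A_{>n}^T, \tag{7}
$$

$$
\mathbf G_{<n}\,\mathbf G_n(i)\,\mathbf G_{>n}=\mathbf A_{<n}\,\mathbf D_n(i)\,\mathbf A_{>n}^T. \tag{8}
$$

The matrix in (7) is $\mathbf Y_{\langle n\rangle}$, whose rank $R_n$ equals the inner dimension on the left. Hence every $\mathbf G_{<n}$ has full column rank and every $\mathbf G_{>n}$ has full row rank. Cancelling these outer factors by their pseudoinverses turns (7) and (8) into

$$
\mathbf I_{R_n}=\mathbf Q_{n+1}\mathbf S_n^T,\qquad
\mathbf G_n(i)=\mathbf Q_n\,\mathbf D_n(i)\,\mathbf S_n^T,
$$

which are (5) and (6).

If all $R_n=R$, the two factors in (5) are square, so $\mathbf S_n^T\mathbf Q_{n+1}=\mathbf I_R$ as well. Since $\mathbf Q_1=\mathbf S_N=\mathbf 1^T$, the cases $n=1$ and $n=N$ of (6) read $\mathbf G_1=\mathbf A^{(1)}\mathbf S_1^T$ and $\mathbf G_N=\mathbf Q_N\mathbf A^{(N)T}$. Therefore $\mathbf G_1\mathbf Q_2=\mathbf A^{(1)}$ and $\mathbf S_{N-1}^T\mathbf G_N=\mathbf A^{(N)T}$. ∎

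**Remark 1.** Identity (8) is also the starting point in [1]. There, $\mathbf Q_n$ and $\mathbf S_n$ are left unspecified, so their relations must be recovered afterwards from uniqueness. Once they are fixed explicitly, identity (7) replaces that entire part of the argument.

### B. Ranks which exceed the tensor dimensions

If $R>I_1$, a minimal train has $R_1<R$, and $\mathbf Q_2$ is rectangular. Relations (5) and (6) already cover this case, and the end factors are recovered by the same formulas as before.

**Lemma 2 (Rectangular coupling matrices).** *Let $\mathcal Y$ have rank $R$, and let the train in (3) be minimal. Then*

$$
\mathbf A^{(1)}=\mathbf G_1\mathbf Q_2,\qquad \mathbf A^{(N)}=\mathbf G_N^T\mathbf S_{N-1}.
$$

*If also $R_n=R$ for $2\le n\le N-2$, then all of (4) holds with $\boldsymbol\gamma_n=\mathbf 1$.*

*Proof.* The columns of $\mathbf A_{>1}$ are independent, by a familiar argument (cf. [10]). If, say, the last were a combination of the others with coefficients $c_r$, then

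$$
\mathcal Y=\sum_{r<R}\big(\mathbf a_r^{(1)}+c_r\mathbf a_R^{(1)}\big)\circ\mathbf a_r^{(2)}\circ\cdots\circ\mathbf a_r^{(N)}
$$

would have rank less than $R$.

For $n=1$, identity (7) is $\mathbf G_1\mathbf G_{>1}=\mathbf A^{(1)}\mathbf A_{>1}^T$. Cancelling $\mathbf G_1$ gives $\mathbf G_{>1}=\mathbf Q_2\mathbf A_{>1}^T$. Substituting this back and cancelling $\mathbf A_{>1}^T$ gives $\mathbf G_1\mathbf Q_2=\mathbf A^{(1)}$. The formula for $\mathbf A^{(N)}$ follows by reversing the modes. The last claim follows from (5), whose factors are square when $R_n=R$. ∎

**Remark 2.** The condition on the interior ranks is necessary. If $R_n<R$, a product of an $R\times R_n$ matrix and an $R_n\times R$ matrix is singular, whereas $\operatorname{diag}(\boldsymbol\gamma_n)$ in (4) is not.

### C. The meaning of the rank hypothesis

In [1], "rank-$(R,\ldots,R)$" is also used for trains which merely have the sizes $R_1=\cdots=R_{N-1}=R$. The next lemma settles this reading of the theorem.

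**Lemma 3 (Core sizes and TT-rank).** *Let $\mathcal Y=[\![\mathbf A^{(1)},\ldots,\mathbf A^{(N)}]\!]$ have rank $R$.*

*(a) If $\mathbf A^{(1)}$ and $\mathbf A^{(N)}$ have full column rank, every train of $\mathcal Y$ with sizes $(R,\ldots,R)$ is minimal, so Lemma 1 applies.*

*(b) Otherwise, provided $I_2,I_{N-1}\ge2$, some train of $\mathcal Y$ with these sizes has an interior core $\mathcal G_n$ which is not of the form $[\![\mathbf Q,\mathbf A^{(n)},\mathbf S]\!]$.*

*Proof.* (a) Suppose $\mathbf A_{<n+1}\mathbf c=\mathbf 0$. Since $\mathbf A^{(1)}$ has full column rank, $\mathbf D_2(i_2)\cdots\mathbf D_n(i_n)\,\mathbf c=\mathbf 0$ for all indices. No factor matrix has a zero column, so for each $r$ the indices can be chosen to make the $r$th diagonal entry of this product nonzero. Thus $\mathbf c=\mathbf 0$. Likewise $\mathbf A_{>n}$ has full column rank, and (7) gives $\operatorname{rank}\mathbf Y_{\langle n\rangle}=R$.

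(b) After reversing the modes if necessary, there are $\mathbf z$ and $r$ with $\mathbf A^{(1)}\mathbf z=\mathbf 0$ and $z_r\ne0$. Since $I_2\ge2$, there are $\mathbf x$ and $j$ with $\mathbf x^T\mathbf a_r^{(2)}=0$ and $x_j=1$. Take the diagonal train given by (1),

$$
\mathbf G_1=\mathbf A^{(1)},\qquad \mathbf G_n(i)=\mathbf D_n(i)\quad(1<n<N),\qquad \mathbf G_N=\mathbf A^{(N)T},
$$

and add $\mathbf z\mathbf e_r^T$ to the slice $\mathbf G_2(j)$, where $\mathbf e_r$ is the $r$th unit vector. The tensor is unchanged because $\mathbf G_1\mathbf z=\mathbf 0$.

The matrix $\boldsymbol\Delta=\sum_i x_i\mathbf D_2(i)$ is diagonal, and its $r$th row and column vanish. As $z_r\neq0$, the matrix $\sum_i x_i\mathbf G_2(i)=\boldsymbol\Delta+\mathbf z\mathbf e_r^T$ has rank $\operatorname{rank}\boldsymbol\Delta+1$. It therefore cannot equal $\mathbf Q\boldsymbol\Delta\mathbf S^T$, as it would if $\mathcal G_2=[\![\mathbf Q,\mathbf A^{(2)},\mathbf S]\!]$. ∎

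**Remark 3.** Scaling or permuting the columns of $\mathbf A^{(n)}$ does not help in (b), since these operations can be absorbed into $\mathbf Q$ and $\mathbf S$. Thus, modes of size one aside, Lemma 1 covers every tensor for which the theorem is true under the size-only reading.

### D. Other decompositions of the cores

An algorithm which decomposes a core need not return the matrices of Lemma 1. It nevertheless finds the correct factor. This is a form of the classical uniqueness result for two invertible factors [11], and we include a proof.

**Lemma 4 (Identifiability from one core).** *Let the train in (3) be minimal, of TT-rank $(R,\ldots,R)$, and let $1<n<N$. In any $R$-term decomposition $\mathcal G_n=[\![\mathbf Q,\mathbf B,\mathbf S]\!]$, the matrix $\mathbf B$ equals $\mathbf A^{(n)}$ up to scaling and permutation of columns. If no two columns of $\mathbf A^{(n)}$ are collinear, then $\mathbf Q,\mathbf S$ equal $\mathbf Q_n,\mathbf S_n$ up to column scaling and the same permutation.*

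*Proof.* Computing $\det\sum_i x_i\mathbf G_n(i)$ from both decompositions gives

$$
\det(\mathbf Q_n\mathbf S_n^T)\prod_r\mathbf x^T\mathbf a_r^{(n)}
=\det(\mathbf Q\mathbf S^T)\prod_r\mathbf x^T\mathbf b_r .
$$

The left side is a nonzero polynomial in $\mathbf x$. Indeed, $\mathbf Q_n$ and $\mathbf S_n$ are invertible by (5), and a zero column of $\mathbf A^{(n)}$ would force the unfolding ranks below $R$. Hence $\mathbf Q$ and $\mathbf S$ are invertible, and unique factorization of polynomials gives the first claim.

We may now arrange that $\mathbf B=\mathbf A^{(n)}$. With $\mathbf U=\mathbf Q^{-1}\mathbf Q_n$ and $\mathbf V=\mathbf S^T\mathbf S_n^{-T}$, we have $\mathbf U\mathbf D_n(i)=\mathbf D_n(i)\mathbf V$ for all $i$, that is, $u_{rs}\mathbf a_s^{(n)}=v_{rs}\mathbf a_r^{(n)}$. If no two columns are collinear, $\mathbf U$ and $\mathbf V$ are diagonal. ∎

## IV. Examples

The examples use the criterion of Sidiropoulos and Bro [12], which extends that of Kruskal. Let $k_n\geq1$ be the largest $k$ such that every $k$ columns of $\mathbf A^{(n)}$ are independent. If $\sum_nk_n\ge2R+N-1$, the K-tensor has rank $R$ and its CPD is unique up to scaling and permutation.

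**Example 1. A unique CPD does not replace minimality.** Let $R=3$, $\mathbf A^{(n)}=\mathbf I_3$ for $n\ge2$, and

$$
\mathbf A^{(1)}=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix}.
$$

The CPD is unique, since $3N-1\ge N+5$. In the diagonal train, replace the first slice of the second core by

$$
\mathbf G_2(1)=\begin{bmatrix}1&0&1\\0&0&1\\0&0&-1\end{bmatrix}.
$$

The product $\mathbf A^{(1)}\mathbf G_2(1)$, and hence the tensor, is unchanged. The new slice has rank 2, whereas every lateral slice of $[\![\mathbf Q,\mathbf I_3,\mathbf S]\!]$ has rank at most 1.

**Example 2. Reshaping can destroy uniqueness.** Let $N=4$ and $R=2$. Take $\mathbf A^{(2)}=[\mathbf a,\mathbf a]$ with $\mathbf a\ne\mathbf 0$, and let the other factors be $\mathbf I_2$. The CPD is unique, since $2+1+2+2=2R+N-1$, and the TT-rank is $(2,2,2)$ by Lemma 3(a). The reshaped tensor of size $I_1\times I_2\times I_3I_4$ is the outer product of $\mathbf a$, in the second mode, with a rank-2 matrix, so its CPD is not unique. An argument through uniqueness of the reshaped tensors thus misses this instance of the theorem, while Lemma 1 applies unchanged.

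## V. Conclusions and Extensions

The conversion theorem follows by cancelling the same matrices from two identities. One identity gives the Kruskal form of each core, and the other gives the coupling between adjacent cores. Minimality of the train is what permits the cancellation, and uniqueness of the CPD plays no part.

For a train which is not minimal, multiplying (8) by the same pseudoinverses still gives

$$
(\mathbf G_{<n}^\dagger\mathbf G_{<n})\,\mathbf G_n(i)\,(\mathbf G_{>n}\mathbf G_{>n}^\dagger)=\mathbf Q_n\,\mathbf D_n(i)\,\mathbf S_n^T .
$$

Every core of every train of a K-tensor therefore has the Kruskal form, once the directions annihilated by the rest of the train are projected out.
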